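# A Short Proof of Completeness for Refutation Schemata in Propositional Ceres

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceres eliminates cuts by refuting a set of clauses extracted from a proof. For propositional proof schemata with one parameter and linear indices, Condoluci showed that every characteristic term schema has a *refutation schema*. This is a recursively specified resolution refutation whose leaves are obtained, instance by instance, by weakening characteristic clauses.

We give a short and self-contained proof of this theorem. The original argument computes an index bound for each propositional symbol, and then outlines a recursion fitted to these bounds. We use one bound, given in closed form, and one recursion of two equations which depends only on the list of propositional symbols. The rest of the input affects only the argument at which this recursion is called.

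# Introduction

The purpose of this note is to simplify the proof of the main theorem of [Con16], the completeness of refutation schemata. We first recall the problem, then the earlier solution, and finally the change that shortens it.

A **proof schema** $\varphi$ is a finite description of a sequence of proofs $\varphi{\downarrow}0, \varphi{\downarrow}1,\dots$ Ours are propositional and have one parameter $n$, and their atoms carry linear indices, as in $P(n)$ or $Q(3n+1)$. The method **Ceres** [BL00] reduces cut-elimination to the refutation of a *characteristic clause set*. Its schematic version [DLRW13] describes the characteristic clause sets of all the $\varphi{\downarrow}N$ by one *characteristic term schema* $\Theta$, and asks for a finite description of their refutations.

The answer of [Con16] is a **refutation schema**. One covers the atoms of $\Theta{\downarrow}N$ by a set $\mathcal A{\downarrow}N$, and refutes schematically the *top clause set*, which consists of all sign patterns on these atoms. Each of its clauses is a weakening of a characteristic clause. Theorem 8 of [Con16] states that a refutation schema always exists, and Theorem 7 that the notion is sound.

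The existence proof rests on two lemmas, both given in outline. Lemma 9 computes a bound $\alpha_i n+\beta_i$ for each symbol $P_i$, by recursion on the structure of $\Theta$. Lemma 10 then builds a resolution schema by recursion on the parameter $N$. Its base case must resolve the atoms of $\mathcal A{\downarrow}0$, and its step the $\alpha_1+\dots+\alpha_k$ atoms that are new at $N+1$. Both equations therefore change with the bounds. The thesis calls the explicit construction "quite intricate", and writes it out only for a single symbol.

We avoid this construction by **recursing on the index of the atoms instead of the parameter**. A cover may be larger than necessary, so we give all symbols the same bound. Then exactly the atoms $P_1(j),\dots,P_k(j)$ are resolved at index $j$, whatever $\Theta$ is. Since any common bound will do, we can also write one down directly: add up the arithmetic expressions of $\Theta$, and iterate the sum.

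Several ingredients are taken from earlier work. The refutation is the classical semantic tree [Rob68, KH69]. Our recursion for $k=1$ appears in [Con16, Section 4.1], and recursive refutations carrying a side clause appear in [AP11], for the restricted class of regular schemata. The shape of top clause sets is traced in [CL17] to [Wol15]. Later papers study first-order schemata [CL17, CLL21]; we know of no other proof of the theorem treated here. Our contribution is the proof of Theorem 2, which shows that one fixed recursion covers the general case. The soundness argument is standard, and is included so that no result of [Con16] is assumed.

The note is organized as follows:

- Sections 1 and 2 recall the definitions;
- Section 3 contains all the proofs;
- Section 4 compares the two constructions on an example;
- Section 5 concludes.

# 1 Preliminaries

In this section we fix the notation for resolution and for Ceres.

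## 1.1 Resolution Calculus

An *atom* is an expression $P(j)$, with $P$ a propositional symbol and $j\in\mathbb N$. A *clause* is a sequent of atoms. As in the resolution calculus of [Con16], order and repetitions within each side of a clause are ignored.

We write $C\circ D$ for the sidewise union of two clauses, and $C\le D$ ($C$ *subsumes* $D$) for sidewise inclusion. For clause sets, $\mathcal C\times\mathcal D:=\{C\circ D\mid C\in\mathcal C, D\in\mathcal D\}$. An interpretation *falsifies* a sequent if it makes every formula on the left true and every formula on the right false.

**Definition 1** (Resolution deduction)**.** A clause of $\mathcal C$ is a deduction from $\mathcal C$, and is its own end-clause. If $\gamma_1,\gamma_2$ are deductions from $\mathcal C$ with end-clauses $\Gamma\vdash\Delta$ and $\Pi\vdash\Lambda$, and $A$ is an atom, then $\mathrm r(\gamma_1,\gamma_2;A)$ is a deduction from $\mathcal C$ with end-clause
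$$\Gamma,\ \Pi\setminus\{A\}\ \vdash\ \Delta\setminus\{A\},\ \Lambda .$$
A *$w$-resolution deduction* may also use weakenings $w(\gamma;D)$, which change the end-clause $C$ of $\gamma$ into $C\circ D$. A *refutation* is a deduction with end-clause $\vdash$.

**Definition 2** (Top clause set)**.** For a finite multiset $\mathcal B$ of atoms, $\mathrm{CL}^t(\mathcal B)$ is the $\times$-product of the sets $\{\vdash A;\ A\vdash\}$ for $A\in\mathcal B$. The empty product is $\{\vdash\}$.

## 1.2 Characteristic Terms

*Proofs* are proofs in propositional **LK** with cut and with atomic axioms $A\vdash A$. A *configuration* $\Omega$ marks some formula positions of a sequent $S$, and $S\cdot\Omega$ is the subsequent of marked formulas.

Marks pass from the conclusion of an inference to its premises. Context formulas keep their status, auxiliary formulas take the status of the principal formula, and cut formulas are marked. We call an inference *active* if it is a cut or if its principal formula is marked. The weakened or contracted formula counts as principal, and exchanges are not active.

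**Definition 3** (Clause set term)**.** Clause set terms are built from expressions $[C]$, with $C$ a clause, by $\oplus$ and $\otimes$. They denote clause sets:
$$|[C]|=\{C\},\qquad |T_1\oplus T_2|=|T_1|\cup|T_2|,\qquad |T_1\otimes T_2|=|T_1|\times|T_2| .$$

**Definition 4** (Characteristic term)**.** Let $\pi$ be a proof of $S$, and $\Omega$ a configuration of $S$. If $\pi$ is an axiom, then $\Theta^\Omega(\pi):=[S\cdot\Omega]$. Otherwise take the terms of the immediate subproofs under the induced configurations. A unary inference keeps the term of its premise. A binary inference joins the two terms by $\oplus$ if it is active, and by $\otimes$ if it is not. We omit $\Omega$ when no position of $S$ is marked.

# 2 Schemata

We now recall the schematic versions of these notions, following [Con16].

An *arithmetic expression* is an expression $\alpha n+\beta$ with $\alpha,\beta\in\mathbb N$; numerals are the case $\alpha=0$. Its value at $n=N$ is written $a{\downarrow}N$. Arithmetic expressions denote non-decreasing functions, and they are closed under sum and composition. An *atom schema* has the form $P(a)$, with $a$ an arithmetic expression.

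**Definition 5** (Clause set term schema)**.** Clause set term schemata are built by $\oplus$ and $\otimes$ from expressions $[C]$, with $C$ a sequent of atom schemata, and from *calls* $\mathbf T(a)$. The symbols $\mathbf T$ are defined in finitely many successive *blocks* of mutually recursive equations
$$\mathbf T^i(0)\equiv T^i_{\rm base},\qquad \mathbf T^i(n+1)\equiv T^i_{\rm rec}.$$
Here $T^i_{\rm base}$ is a clause set term. The schema $T^i_{\rm rec}$ may contain calls $\mathbf T^j(n)$ to its own block, and calls with arbitrary arithmetic expressions to earlier blocks.

The instance $T{\downarrow}N$ is obtained by evaluating at $n=N$ and unfolding the calls. A call $\mathbf T^i(0)$ becomes $T^i_{\rm base}$, and a call $\mathbf T^i(m+1)$ becomes $T^i_{\rm rec}{\downarrow}m$.

**Definition 6** (Proof schema)**.** Proof schemata are built like proofs, over formulas made from atom schemata and recursively defined propositional symbols. There are two additional constructs:

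- the unary rule *def*, which folds or unfolds defined symbols, so that its premise and conclusion have the same instances;
- calls $\boldsymbol\psi(a)$ to previously defined proof symbols. Such a symbol has an end-sequent $S(n)$ and equations $\boldsymbol\psi(0)\equiv\psi_{\rm base}$, $\boldsymbol\psi(n+1)\equiv\psi_{\rm rec}$. Here $\psi_{\rm base}$ is a proof of $S{\downarrow}0$, and $\psi_{\rm rec}$ is a proof schema of $S(n+1)$ which may also call $\boldsymbol\psi(n)$.

The proof $\varphi{\downarrow}N$ is obtained by evaluating at $n=N$, unfolding the calls, and dropping the *def* inferences.

**Definition 7** (Characteristic term schema)**.** Definition 4 extends to proof schemata by $\Theta^\Omega(\boldsymbol\psi(a)):=\mathbf T^{\psi,\Omega}(a)$. For each $\boldsymbol\psi$, the symbols $\mathbf T^{\psi,\Omega}$ form one block:
$$\mathbf T^{\psi,\Omega}(0)\equiv\Theta^\Omega(\psi_{\rm base}),\qquad \mathbf T^{\psi,\Omega}(n+1)\equiv\Theta^\Omega(\psi_{\rm rec}).$$
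The *characteristic term schema* of $\varphi$ is $\Theta(\varphi)$.

We need only the following part of the language of resolution proof schemata with clause variables [Con16, Definitions 73 and 74].

**Definition 8** (Resolution proof schema)**.** *Clause schemata* are built by $\circ$ from sequents of atom schemata and a clause variable $X$. *Resolution proof schemata* are built by $\mathrm r(\cdot,\cdot;A)$, with $A$ an atom schema, from clause schemata and calls $\boldsymbol\rho(a;C)$. The symbol $\boldsymbol\rho$ is defined by
$$\boldsymbol\rho(0;X)\equiv\rho_{\rm base},\qquad\boldsymbol\rho(n+1;X)\equiv\rho_{\rm rec},$$
where recursive calls occur only in $\rho_{\rm rec}$ and have the form $\boldsymbol\rho(n;C)$. Instances are again obtained by unfolding.

# 3 Completeness for Refutation Schemata

In this section we recall refutation schemata [Con16, Definitions 78–83], define the recursion that we use for all of them, and prove soundness and completeness.

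## 3.1 Refutation schemata

**Definition 9** (Atom set schema)**.** An *atom set schema* $\mathcal A$ is a finite set of pairs $\langle P,a\rangle$, with $P$ a propositional symbol and $a$ an arithmetic expression. Each pair contributes the atoms $P(0),\dots,P(a{\downarrow}N)$ to the multiset $\mathcal A{\downarrow}N$.

**Definition 10** (Refutation schema)**.** Let $\Theta$ be a characteristic term schema, $\mathcal A$ an atom set schema, and $\rho$ a resolution proof schema. The triple $\langle\Theta,\mathcal A,\rho\rangle$ is a *refutation schema* for $\Theta$ if, for every $N$:

1. every atom occurring in $\Theta{\downarrow}N$ belongs to $\mathcal A{\downarrow}N$;
2. $\rho{\downarrow}N$ is a resolution refutation of $\mathrm{CL}^t(\mathcal A{\downarrow}N)$.

The instance $\langle\Theta,\mathcal A,\rho\rangle{\downarrow}N$ is obtained from $\rho{\downarrow}N$ by replacing each leaf $D$ with $w(C;D)$, for some $C\in|\Theta{\downarrow}N|$ such that $C\le D$.

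**Definition 11** (Index recursion)**.** For distinct propositional symbols $P_1,\dots,P_k$, we define
$$\mathbf R(0;X)\equiv X,\qquad \mathbf R(n+1;X)\equiv t_k(X),$$
where $t_0(X):=\mathbf R(n;X)$ and
$$t_i(X):=\mathrm r\big(\,t_{i-1}(X\circ(\vdash P_i(n))),\ t_{i-1}(X\circ(P_i(n)\vdash));\ P_i(n)\,\big).$$

*Remark*: the $t_i$ are only abbreviations. Written out, $t_k(X)$ is a finite resolution term whose leaves are calls $\mathbf R(n;C)$, as Definition 8 requires.

## 3.2 Soundness

The following lemma is a semantic form of the unsatisfiability of characteristic clause sets, which is due to [BL00].

**Lemma 1.** Let $\pi$ be a proof of $S$. An interpretation that falsifies $S\cdot\Omega$ falsifies some clause of $|\Theta^\Omega(\pi)|$.

*Proof.* By induction on $\pi$. For an axiom, the clause is $S\cdot\Omega$ itself. Otherwise consider the last inference.

- If it is active, the marked parts of its premises and conclusion form an instance of the same rule. The rule preserves truth, so the marked part of some premise is false. The inductive hypothesis gives a false clause for that premise, and this clause belongs to $|\Theta^\Omega(\pi)|$.
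- If it is not active, each marked formula of a premise is marked, on the same side, in the conclusion. So the marked part of every premise is false. The inductive hypothesis gives a false clause for each premise. Their composition is false and belongs to $|\Theta^\Omega(\pi)|$. □

**Theorem 1** (Soundness for refutation schemata)**.** Let $\langle\Theta,\mathcal A,\rho\rangle$ be a refutation schema. For every $N$, the instance $\langle\Theta,\mathcal A,\rho\rangle{\downarrow}N$ exists and is a $w$-resolution refutation of $|\Theta{\downarrow}N|$.

*Proof.* First, $\Theta^\Omega(\varphi){\downarrow}N=\Theta^\Omega(\varphi{\downarrow}N)$ for all $\varphi$ and $\Omega$, by induction on the evaluation of $\varphi{\downarrow}N$. Indeed, marks depend only on positions, so both sides treat axioms and inferences alike. Both skip *def*. At a call, both pass to the same defining equation with the same configuration and the same value of $n$.

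Let $\Theta=\Theta(\varphi)$. Every interpretation falsifies the empty sequent, so by Lemma 1 for $\varphi{\downarrow}N$ it falsifies a clause of $|\Theta{\downarrow}N|$.

Now let $D$ be a leaf of $\rho{\downarrow}N$. As in [Con16, Proposition 6], make exactly the atoms on the left of $D$ true, and take a false clause $C\in|\Theta{\downarrow}N|$. By conditions 1 and 2, every atom of $C$ occurs in $D$. The atoms on the left of $C$ are true, hence on the left of $D$. Those on the right of $C$ are false, hence on the right of $D$. Thus $C\le D$, and replacing $D$ with $w(C;D)$ changes no end-clause. □

## 3.3 Completeness

The next proof uses only the definitions.

**Theorem 2** (Completeness for refutation schemata)**.** The characteristic term schema $\Theta$ of every propositional proof schema (Definition 6) has a refutation schema.

Explicitly, let $P_1,\dots,P_k$ be the propositional symbols in $\Theta$ and its definitions, and let $d$ be the number of blocks. Let $f$ be $n$ plus the sum of all arithmetic expressions occurring in $\Theta$ and in the right-hand sides of its definitions. Let $a:=f^{d+1}$ be the $(d+1)$-fold composition of $f$. Then one can take
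$$\mathcal A:=\{\langle P_1,a\rangle,\dots,\langle P_k,a\rangle\},\qquad \rho:=\mathbf R(a+1;\ \vdash).$$

*Proof.* *Condition 1.* Follow the evaluation of $\Theta{\downarrow}N$ from the root to an atom, and keep track of the current number, which starts at $N$ and ends as the index of the atom. Unfolding an equation, or making a call within a block, does not increase it. Every other step applies one of the summands of $f$ to it. This happens on entering a block, hence at most $d$ times, and once more to compute the index. Since $f$ is non-decreasing and dominates both $n$ and each summand, the index is at most $f^{d+1}{\downarrow}N=a{\downarrow}N$.

*Condition 2.* Say that $\sigma(X)$ *clears* a set $\mathcal B$ of atoms if, for every clause $X$, it is a deduction from $\{X\}\times\mathrm{CL}^t(\mathcal B)$ with end-clause $\le X$. The one-leaf deduction $X$ clears $\emptyset$. If $\sigma(X)$ clears $\mathcal B$ and $A\notin\mathcal B$, then
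$$\mathrm r\big(\sigma(X\circ(\vdash A)),\ \sigma(X\circ(A\vdash));\ A\big)$$
clears $\mathcal B\cup\{A\}$: its leaves lie in $\{X\}\times\{\vdash A;\ A\vdash\}\times\mathrm{CL}^t(\mathcal B)$, and its last step deletes the two added occurrences of $A$.

By Definition 11, $\mathbf R(m+1;X)$ arises from $\mathbf R(m;X)$ by this operation, applied for $A=P_1(m),\dots,P_k(m)$ in turn. By induction, $\mathbf R(m;X)$ clears $\{P_i(j)\mid 1\le i\le k,\ j<m\}$. For $m=(a{\downarrow}N)+1$ this set is $\mathcal A{\downarrow}N$, and taking for $X$ the empty clause gives condition 2. □

*Remark*: as in [Con16], the schema $\rho$ uses one clause variable and no additional arithmetic variables, and it is computed effectively from $\Theta$.

# 4 Example

Let us compare the two constructions on a small proof schema. Put $F:=P(n)\wedge Q(100n)$. Derive $F\vdash F$ by $\wedge{:}r$ from $F\vdash P(n)$ and $F\vdash Q(100n)$, and cut two copies of this derivation on $F$. The characteristic term schema is
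$$\Theta=\big([\vdash P(n)]\oplus[\vdash Q(100n)]\big)\oplus\big([P(n)\vdash]\otimes[Q(100n)\vdash]\big).$$

The procedure of [Con16] gives the atom set schema $\{\langle P,n\rangle,\langle Q,100n\rangle\}$. Its step from $N$ to $N+1$ has to resolve $101$ new atoms. Written as a splitting tree, this one equation contains $2^{101}$ recursive calls.

In Theorem 2 we have $d=0$ and $a=f=102n$, so $\rho=\mathbf R(102n+1;\ \vdash)$. The recursion has four calls, and it is the same for every proof schema over $P$ and $Q$:
$$\begin{aligned}
\mathbf R(0;X)\equiv{}& X,\\
\mathbf R(n+1;X)\equiv{}&\mathrm r\Big(\mathrm r\big(\mathbf R(n;X\circ(\vdash P(n),Q(n))),\ \mathbf R(n;X\circ(P(n)\vdash Q(n)));\ P(n)\big),\\
&\quad \mathrm r\big(\mathbf R(n;X\circ(Q(n)\vdash P(n))),\ \mathbf R(n;X\circ(P(n),Q(n)\vdash));\ P(n)\big);\ Q(n)\Big).
\end{aligned}$$

For $N=0$, omitting one trivial weakening, the refutation schema evaluates to
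$$\dfrac{\dfrac{\dfrac{\vdash P(0)}{\vdash P(0),Q(0)}\,w\qquad\dfrac{\vdash Q(0)}{P(0)\vdash Q(0)}\,w}{\vdash Q(0)}\qquad\dfrac{\dfrac{\vdash P(0)}{Q(0)\vdash P(0)}\,w\qquad P(0),Q(0)\vdash}{Q(0)\vdash}}{\vdash}$$

# 5 Conclusion

Theorems 1 and 2 give Theorems 7 and 8 of [Con16], for the same proof schemata and within the same language of refutations. The completeness proof no longer computes a bound for each symbol, and it no longer needs to refute the top clause set of an arbitrary atom set schema. The saving is in the proof and in the recursive equations. The instances are of exponential size in both constructions, and our coarser bound can make them larger.

The proof also shows that linearity is not essential. The recursion of [Con16] relies on it, because the number of new atoms must be the same at every step. Theorem 2 uses only that the arithmetic expressions are non-decreasing, include $n$ and the numerals, and are closed under sum and composition. Its proof therefore applies unchanged if polynomials with natural coefficients are admitted both in $\Theta$ and in the refutation schema.

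### Further work

As in [Con16], the characteristic clause weakened at a leaf is chosen separately for each instance. We have not addressed how to describe these choices within the schematic language, nor how to combine them with proof projections into a schema of proofs with only atomic cuts.
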